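# Sharp Length and Rate Bounds for Convex Successive Approximation Methods with Matrix Target Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A successive approximation method replaces the smooth part of an objective by a quadratic model whose matrix is a parameter. We determine the cost of letting this matrix move freely in the target set of symmetric matrices with eigenvalues in $[1,\kappa]$. The setting is a solvable convex problem on $\mathbb R^n$, $n\ge2$, with exactly solved approximation problems and the usual majorization test. For fixed $n$ and large $\kappa$, the worst ratio of the length of the iterates to their diameter has exact order $\kappa^{2^{n-2}}$. The best constant in the $O(1/k)$ convergence rate, measured against the squared initial distance to the solution set, is $\exp(\Theta(\kappa^{2^{n-3}}))$. So is the largest factor by which the distance to the solution set can grow. The lower bounds are attained by proximal iterations on polyhedral functions. The upper bounds come from a sharp inequality for arbitrary paths through nested convex sets. This inequality requires no angle condition, so it also gives convergence of bounded iterates when only a fixed fraction of their length is generated by well-conditioned matrices. The results apply to augmented Lagrangian methods with matrix penalty parameters for convex problems with linear equality constraints.

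*Key words:* successive approximation; parameter target sets; variable metric methods; proximal methods; augmented Lagrangian methods; nested convex sets; self-contracted curves

*MSC2020 subject classification:* Primary: 90C25; secondary: 65K05, 52A41

## 1. Introduction.

We study the convex optimization problem

$$\min\ \varphi(x):=f_0(x)+g(x)\quad\text{over }x\in\mathbb R^n. \tag{1}$$

Throughout, $n\ge2$, the function $f_0$ is convex and $\mathcal C^1$, the function $g:\mathbb R^n\to\mathbb R\cup\{\infty\}$ is proper, lower semicontinuous and convex, and the solution set $S$ is nonempty. For instance, $g$ can be the indicator function of a constraint set or an exact penalty. A symmetric positive definite matrix $h$ defines the quadratic approximation

$$q_{h,x}(x'):=f_0(x)+\langle\nabla f_0(x),x'-x\rangle+\tfrac12\langle h(x'-x),x'-x\rangle .$$

**Successive approximation method.** From the iterate $x_k$ and a symmetric positive definite parameter $h_k$, obtain $x_{k+1}$ as the solution of

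$$\min\ q_{h_k,x_k}(x')+g(x')\quad\text{over }x'\in\mathbb R^n. \tag{2}$$

The parameter must pass the majorization test

$$f_0(x_{k+1})\le q_{h_k,x_k}(x_{k+1}). \tag{3}$$

We call a finite or infinite sequence generated in this way a *run*. The test (3) is automatic if $\nabla f_0$ has a Lipschitz constant no larger than the least eigenvalue of $h_k$, and in particular if $f_0=0$.

Levy [12] analyzed methods of this kind under the requirement that their parameters approach a *target set*. His rate theorem is local, rests on a calmness assumption, and uses a single target for the matrices, although he remarks that a set could be used. We ask what can be guaranteed, with no regularity assumption on (1), when the matrices are known only to lie in

$$\bar H_\kappa:=\{h=h^T\mid I\preceq h\preceq\kappa I\}.$$

After rescaling and discarding finitely many iterations, this covers every parameter sequence that approaches a compact set of positive definite matrices.

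Write $\|\cdot\|$ and $d$ for the Euclidean norm and distance, and let

$$L_N:=\sum_{k<N}\|x_{k+1}-x_k\|,\qquad D_N:=\operatorname{diam}\{x_0,\dots,x_N\}.$$

We measure the target set by three worst-case ratios:

$$\operatorname{Len}(n,\kappa):=\sup\frac{L_N}{D_N},\qquad \operatorname{Dist}(n,\kappa):=\sup\frac{d(x_N,S)}{d(x_0,S)},\qquad \operatorname{Rate}(n,\kappa):=\sup\frac{N(\varphi(x_N)-\min\varphi)}{d(x_0,S)^2}.$$

The suprema are over all problems (1), all $N\ge1$, and all runs with $h_k\in\bar H_\kappa$ for which the denominator is nonzero. We prove that, for fixed $n\ge 2$ and $\kappa\to\infty$,

$$\operatorname{Len}(n,\kappa)=\Theta\big(\kappa^{2^{n-2}}\big),\qquad \log\operatorname{Dist}(n,\kappa)=\Theta\big(\kappa^{2^{n-3}}\big),\qquad \log\operatorname{Rate}(n,\kappa)=\Theta\big(\kappa^{2^{n-3}}\big). \tag{4}$$

Thus all three ratios are finite, but every additional variable doubles the exponent. In dimensions $2,3,4,5$, the worst lengths have orders $\kappa,\kappa^2,\kappa^4,\kappa^8$.

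The central result is geometric. For any convex sets $K_0\supseteq\dots\supseteq K_N$ in $\mathbb R^n$ and any points $x_k\in K_k$,

$$\sum_{k<N}d(x_k,K_{k+1})\le 64\,n^{5/2}\,D_N^{\theta}\,L_N^{1-\theta},\qquad \theta:=2^{1-n}, \tag{5}$$

and no larger $\theta$ is possible. Nothing is assumed here about how $x_{k+1}$ is chosen in $K_{k+1}$. For this reason, (5) also applies to runs with unbounded condition numbers.

We prove (5) in §2 and deduce the length bound and the validity of the limit as a solution. In §3, a version of the argument that works across many scales gives the distance and rate bounds. The matching examples are constructed in §4, and §5 treats augmented Lagrangian methods.

The literature on variable metric methods obtains convergence of the iterates in two main ways. One is to impose a summability condition on the changes of the matrices, as in Combettes and Vũ [6], Bonettini et al. [5], and Salzo [15]. The other is to assume the Kurdyka–Łojasiewicz inequality, as in Attouch et al. [1] and Frankel et al. [10], which gives length bounds that depend on the objective. Convex functions can violate that inequality (Bolte et al. [4]), and several classical methods can fail to converge on them (Bolte and Pauwels [3]). For bounded matrices, $O(1/k)$ rates are known in terms of the distance from the solution set to the farthest point of the initial level set; see Lee and Wright [11]. Our result on $\operatorname{Rate}$ gives the price of replacing that quantity by $d(x_0,S)$.

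Length bounds that are independent of the objective are known for a fixed metric through the theory of self-contracted curves. See Manselli and Pucci [13] and Daniilidis et al. [8] for Euclidean space, Stepanov and Teplitskaya [16] for an arbitrary fixed norm, and Böhm and Daniilidis [2] for the proximal gradient method. Daniilidis et al. [7] prove finite length under a small relaxation of self-contractedness, and show that a cone condition with a large relaxation permits infinite length. From [13, 8] we take the idea of following the widths of a shrinking convex hull in fixed directions. Our induction follows whole hyperplanes of directions, and moves maximizers onto the walls of a grid in a way reminiscent of the deformation of Federer and Fleming [9].

## 2. Length and validity.

We first explain why nested convex sets govern the method. Let $\kappa_k$ denote the condition number of $h_k$, and write $\|v\|_h^2:=\langle hv,v\rangle$. The first inequality below is standard.

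**Lemma 2.1.** *Every run satisfies*

$$\varphi(x_{k+1})+\tfrac12\|z-x_{k+1}\|_{h_k}^2\le\varphi(z)+\tfrac12\|z-x_k\|_{h_k}^2\quad\text{for all }z\in\mathbb R^n. \tag{6}$$

*The level sets $K_k:=\{\varphi\le\varphi(x_k)\}$ are convex, decrease with $k$, contain $S$, and satisfy*

$$\|x_{k+1}-x_k\|\le2\sqrt{\kappa_k}\;d(x_k,K_{k+1}). \tag{7}$$

**Proof.** The objective in (2) is $1$-strongly convex for $\|\cdot\|_{h_k}$. Its value at the minimizer $x_{k+1}$ is at least $\varphi(x_{k+1})$ by (3). Its value at $z$ is at most the right side of (6) by convexity of $f_0$. This gives (6), and the choice $z=x_k$ shows that the level sets decrease.

For $z\in K_{k+1}$, (6) gives $\|z-x_{k+1}\|_{h_k}\le\|z-x_k\|_{h_k}$. Hence $\|x_{k+1}-x_k\|_{h_k}\le2\|z-x_k\|_{h_k}$, which implies (7). ∎

### 2.1. An inequality for increasing sequences of convex functions.

Let $\mathcal F_m$ be the class of convex functions $F:\mathbb R^m\to\mathbb R$ that are $1$-Lipschitz for the norm $\|\cdot\|_1$. The class $\mathcal F_0$ consists of the constants. Given functions $F_0\le F_1\le\cdots$ and points $b_k$, we call

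$$F_{k+1}(b_k)-F_k(b_k)\ge0$$

the *gain* at index $k$. If the point does not move, the gains telescope. Our aim is to bound what can be added by moving it.

The conjugate $\sigma$ of $F\in\mathcal F_m$ has its domain in the cube $[-1,1]^m$, and $F(b)=\max_p\{\langle p,b\rangle-\sigma(p)\}$. Fix an anchor $p^0\in\operatorname{dom}\sigma$ and a spacing $\tau\in(0,1]$. A *wall* is a nonempty set of the form

$$Q=\{p\in[-1,1]^m\mid p_i=p_i^0+l\tau\},\qquad 1\le i\le m,\quad l\in\mathbb Z .$$

There are at most $3m/\tau$ walls. Define

$$F^Q(b):=\max_{p\in Q}\{\langle p,b\rangle-\sigma(p)\},\qquad \hat F:=\max_QF^Q .$$

The function $\hat F$ is finite, because $p^0$ lies on a wall.

Unless $F^Q\equiv-\infty$, the function $F^Q$ is the sum of $(p_i^0+l\tau)b_i$ and a member of $\mathcal F_{m-1}$ in the other coordinates. The linear term vanishes at the origin and cancels in every gain. Moreover, deleting a coordinate does not increase $\|\cdot\|_1$. We may therefore treat $F^Q$ as a member of $\mathcal F_{m-1}$ when estimating gains.

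**Lemma 2.2.** *The function $\Psi:=F-\hat F$ is nonnegative and $\tau$-Lipschitz for $\|\cdot\|_1$.*

**Proof.** Nonnegativity is clear. Fix $b$. Let $p^*$ maximize the concave function $\psi(p):=\langle p,b\rangle-\sigma(p)$, and let $p'$ maximize it over the union of the walls.

Let $\hat p$ be the first point of the segment from $p^*$ to $p'$ that lies on a wall. A coordinate cannot change by more than $\tau$ without passing a grid value, so $\|\hat p-p^*\|_\infty\le\tau$. Concavity gives $\psi(\hat p)\ge\psi(p')$, so $\hat p$ also maximizes $\psi$ over the walls.

It follows that $p^*\in\partial F(b)$ and $\hat p\in\partial\hat F(b)$. Both functions are Lipschitz and differentiable almost everywhere. Therefore $\|\nabla\Psi\|_\infty\le\tau$ almost everywhere, which proves the claim. ∎

We will combine this lemma with summation by parts. If the functions $\Psi_k$ are $\tau$-Lipschitz for $\|\cdot\|_1$, then

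$$\sum_{k=s}^{e}\big[\Psi_{k+1}(b_k)-\Psi_k(b_k)\big]\le\Psi_{e+1}(b_e)-\Psi_s(b_s)+\tau\sum_{k=s+1}^{e}\|b_k-b_{k-1}\|_1 . \tag{8}$$

**Theorem 2.1 (Total Gain Along a Path).** *Let $m\ge1$ and $W>0$, and let $F_0\le\dots\le F_N\le F_0+W$ belong to $\mathcal F_m$. Let $b_0,\dots,b_{N-1}\in\mathbb R^m$, and suppose that $L\ge W$ and $L\ge\sum_{k=1}^{N-1}\|b_k-b_{k-1}\|_1$. Then*

$$G:=\sum_{k<N}\big[F_{k+1}(b_k)-F_k(b_k)\big]\le32\,m\,W^{2^{-m}}L^{1-2^{-m}} .$$

**Proof.** We use induction on $m$. Set $\epsilon:=(W/L)^{2^{-m}}\le1$ and $\tau:=8m\epsilon$, so that the claim reads $G\le32m\epsilon L$. Applying (8) to the $F_k$ themselves gives $G\le W+2L\le3L$. This suffices if $\tau>1$, so assume $\tau\le1$.

The conjugates satisfy $\sigma_0\ge\dots\ge\sigma_N\ge\sigma_0-W$, so they have a common domain. Use one anchor in this domain for all $k$, and discard the walls that miss the domain. Each remaining wall satisfies

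$$F_0^Q\le\dots\le F_N^Q\le F_0^Q+W.$$

Its total gain is at most $32m\epsilon^2L$. For $m\ge2$ this follows from the induction hypothesis, and for $m=1$ the gains telescope to at most $W=\epsilon^2L$.

A gain of the maximum $\hat F_k$ is at most the sum of the corresponding gains of the $F_k^Q$. The total gain of the $\hat F_k$ is therefore at most

$$\frac{3m}{\tau}\cdot32m\epsilon^2L=12m\epsilon L .$$

For $\Psi_k:=F_k-\hat F_k$, Lemma 2.2 and the inequality $\hat F_N\ge\hat F_0$ give

$$\Psi_N(b_{N-1})-\Psi_0(b_0)\le\tau L+\Psi_N(b_0)-\Psi_0(b_0)\le\tau L+W .$$

Now (8) and $W\le\epsilon L$ yield $G\le12m\epsilon L+2\tau L+W\le(28m+1)\epsilon L$. ∎

### 2.2. Paths through nested convex sets.

**Theorem 2.2 (Interpolation Inequality for Nested Convex Sets).** *Let $K_0\supseteq\dots\supseteq K_N$ be convex subsets of $\mathbb R^n$, $n\ge2$, and let $x_k\in K_k$ for each $k$. Then (5) holds.*

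**Proof.** We may assume $D_N>0$. We may also replace $K_k$ by its subset $\operatorname{conv}\{x_k,\dots,x_N\}$, since this can only increase the distances. Let $\sigma_k$ be the support function of $K_k$. For each of the $2n$ facets $P$ of $[-1,1]^n$, set

$$F_k^P(x):=\max_{u\in P}\{\langle u,x\rangle-\sigma_k(u)\}. \tag{9}$$

These functions increase with $k$, and $F_k^P(x_k)\le0$ because $x_k\in K_k$.

If $x_k\notin K_{k+1}$, there is a unit vector $u$ with $\langle u,x_k\rangle-\sigma_{k+1}(u)=d(x_k,K_{k+1})$. Multiplying $u$ by $1/\|u\|_\infty\ge1$ puts it on a facet $P$, and for that facet

$$d(x_k,K_{k+1})\le F_{k+1}^P(x_k)\le F_{k+1}^P(x_k)-F_k^P(x_k). \tag{10}$$

As with walls, each $F_k^P$ can be treated as a member of $\mathcal F_{n-1}$. On the cube we have $\sigma_0-\sigma_N\le\sqrt n\,D_N$. Thus Theorem 2.1 applies with $m=n-1$, $W=\sqrt n\,D_N$ and $L=\sqrt n\,L_N$. Summing over the facets gives (5). ∎

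**Remark.** The theorem also covers methods that tighten an approximation of the constraint set. Suppose that the $K_k$ are nonempty, compact, convex and decreasing, that $x_0\in K_0$, and that $x_{k+1}$ is the projection of $x_k+e_k$ onto $K_{k+1}$. Then $\|x_{k+1}-x_k\|\le\|e_k\|+d(x_k,K_{k+1})$. For steps of size $\|e_k\|=O(k^{-1/2})$, inequality (5) gives

$$\sum_{k<N}d(x_k,K_{k+1})=O\big(N^{1/2-2^{-n}}\big).$$

Sums of this kind control constraint violation in online convex optimization; see Vaze and Sinha [17].

### 2.3. Length and validity for successive approximation methods.

**Theorem 2.3 (Length and Validity).** *Every run, with arbitrary condition numbers $\kappa_k$, satisfies*

$$\sum_{k<N}\kappa_k^{-1/2}\|x_{k+1}-x_k\|\le128\,n^{5/2}D_N^{\theta}L_N^{1-\theta}. \tag{11}$$

*In particular, if the steps with $\kappa_k\le\kappa$ make up at least a fraction $\alpha>0$ of the length $L_N$, then*

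$$L_N\le\big(2^{14}n^5\kappa/\alpha^2\big)^{2^{n-2}}D_N. \tag{12}$$

*If a bounded infinite run has this property for infinitely many $N$, with the same $\kappa$ and $\alpha$, then it has finite length and converges. If in addition $\sum_k1/\|h_k\|=\infty$, its limit solves (1).*

**Proof.** Inequality (11) combines (7) with Theorem 2.2. Under the assumption on the fraction, its left side is at least $\alpha\kappa^{-1/2}L_N$. This gives (12) and the assertion about finite length.

For $z\in S$, inequality (6) implies

$$\varphi(x_{k+1})-\min\varphi\le\|h_k\|\,\|x_{k+1}-x_k\|\,\|z-x_k\| .$$

Thus finite length gives $\sum_k(\varphi(x_{k+1})-\min\varphi)/\|h_k\|<\infty$. The values $\varphi(x_k)$ are nonincreasing, so they tend to $\min\varphi$ when $\sum_k1/\|h_k\|=\infty$. By lower semicontinuity, the limit lies in $S$. ∎

**Remark.** The choice $\alpha=1$ gives $\operatorname{Len}(n,\kappa)\le(2^{14}n^5\kappa)^{2^{n-2}}$. Smaller values of $\alpha$ allow the parameters to leave the target set infinitely often. For example, suppose that $h_k\in\bar H_\kappa$ whenever $k$ is a multiple of $M$, and that each other step is at most $B$ times as long as the latest such step. Then (12) holds with $\alpha=1/(1+(M-1)B)$, however ill-conditioned the other matrices are.

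## 3. Convergence rate.

A convergence rate in terms of $d(x_0,S)$ requires a bound on how far the iterates can move from a solution. We obtain it by counting how many times their distance to that solution can double.

### 3.1. Gains across many scales.

The next lemma follows the induction of Theorem 2.1. Its one-dimensional case is stronger, and this saves one doubling of the exponent.

**Lemma 3.1.** *For $m\ge1$ and $A\ge0$, there is a constant $C(m,A)$ with the following property. Let $F_0\le F_1\le\cdots$ belong to $\mathcal F_m$. Let $I_j=\{s_j,\dots,e_j\}$, $0\le j<J$, be nonempty blocks of indices with $e_j<s_{j+1}$, and let $R_j,\ell_j>0$. Assume the following:*

- *$R_{j+1}\ge2R_j$, and $\|b_k\|_1\le R_j$ for $k\in I_j$.*
- *$\ell_j\ge R_j+\sum_{k=s_j+1}^{e_j}\|b_k-b_{k-1}\|_1$.*
- *$-AR_0\le F_k(0)\le0$ for $k\ge s_0$.*

*Then the block gains $G_j:=\sum_{k\in I_j}[F_{k+1}(b_k)-F_k(b_k)]$ satisfy*

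$$\sum_{j<J}\frac{G_j}{\ell_j}\le C(m,A)\,J^{1-2^{1-m}} .$$

**Proof.** *Case 1: $m=1$.* We begin with a local form of Theorem 2.1. Fix a block $I_j$ and a compact interval $Y$. Suppose that, for $s_j\le k\le e_j+1$, the functions $F_k(y)-\alpha y$ are $\Lambda$-Lipschitz on $Y$, and that $F_{e_j+1}-F_{s_j}\le W$ on $Y$, where $\Lambda,W>0$. Then

$$\sum_{k\in I_j,\ b_k\in Y}\big[F_{k+1}(b_k)-F_k(b_k)\big]\le32\max\big\{W,\sqrt{W\Lambda \ell_j}\big\}. \tag{13}$$

To see this, apply Theorem 2.1 to the functions

$$b\mapsto\Lambda^{-1}\min_{y\in Y}\{F_k(y)-\alpha y+\Lambda|b-y|\}$$

along the projections of the $b_k$ onto $Y$. These functions belong to $\mathcal F_1$, increase by at most $W/\Lambda$ in total, and equal $(F_k(b)-\alpha b)/\Lambda$ on $Y$.

On the central interval $Y=[-R_0,R_0]$, we can take $\alpha=0$, $\Lambda=1$ and $W=(A+2)R_0$. Since $\ell_j\ge2^jR_0$, this interval contributes at most $32(A+2)2^{-j/2}$ to $G_j/\ell_j$. These bounds are summable in $j$.

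Every $b_k>R_0$ with $k\in I_j$ lies in an interval $[r,2r]$, where $r=r_{ij}:=2^{-i}R_j\ge R_0/2$ and $i\ge1$. Consider

$$v_k(b):=F_k(b)/b\qquad(b\ge R_0/2,\ k\ge s_0).$$

This quantity is nondecreasing in $k$. It is nondecreasing in $b$ because $F_k$ is convex and $F_k(0)\le0$. Its values lie in $[-1-2A,1]$. Put

$$\alpha_{ij}:=v_{s_j}(r),\qquad\omega_{ij}:=v_{e_j+1}(4r)-\alpha_{ij}\ge 0.$$

For $s_j\le k\le e_j+1$ and $b\in[r,4r]$, we then have

$$\alpha_{ij}b\le F_k(b)\le(\alpha_{ij}+\omega_{ij})b .$$

By convexity, every difference quotient of $F_k$ on $[r,2r]$ lies between

$$\frac{F_k(r)-F_k(0)}{r}\ge\alpha_{ij}\qquad\text{and}\qquad\frac{F_k(4r)-F_k(2r)}{2r}\le\alpha_{ij}+2\omega_{ij}.$$

If $\omega_{ij}=0$, the gains on $[r,2r]$ vanish. Otherwise (13) applies with $\Lambda=2\omega_{ij}$ and $W=2r\omega_{ij}$. In both cases the contribution to $G_j/\ell_j$ is at most $64\cdot2^{-i/2}\omega_{ij}$.

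Now fix $i$. For $j'\ge j+2$ we have $r_{ij'}\ge4r_{ij}$ and $s_{j'}\ge e_j+1$, so $\alpha_{ij'}\ge\alpha_{ij}+\omega_{ij}$. Summing separately over even and odd $j$ gives $\sum_j\omega_{ij}\le4(1+A)$. The sum over $i$ is then bounded in terms of $A$ alone. The points $b_k<-R_0$ are handled by reflection, and Case 1 follows.

*Case 2: $m\ge2$.* Assume the lemma for $m-1$. Use the walls with spacing $\tau:=J^{-2^{1-m}}$, anchored at a minimizer $p^0$ of the conjugate $\sigma_{s_0}$. Since $F_k(0)=-\min\sigma_k$, we have $\sigma_k\ge0$ and $\sigma_k(p^0)\le AR_0$ for all $k\ge s_0$. For these $k$ and for $\|b\|_1\le R_j$, it follows that

$$-(A+1)R_j\le\hat F_k(b)\le R_j. \tag{14}$$

The functions $\Psi_k:=F_k-\hat F_k$ satisfy $\Psi_k(0)\le AR_0$, so Lemma 2.2 gives $0\le\Psi_k(b)\le AR_0+\tau R_j$ on the same set. Let $\hat G_j$ be the block gains of the $\hat F_k$. By (8), $G_j\le\hat G_j+AR_0+\tau \ell_j$, and therefore

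$$\sum_j\frac{G_j}{\ell_j}\le2A+\tau J+\sum_j\frac{\hat G_j}{\ell_j}.$$

Assign each index $k$ in the blocks to one wall $Q$ with $F_{k+1}^Q(b_k)=\hat F_{k+1}(b_k)$. Consider the first index assigned to a given $Q$, say $k\in I_j$. By (14), it contributes at most $A+2$ to the last sum. Also by (14),

$$F_{k+1}^Q(0)\ge F_{k+1}^Q(b_k)-R_j\ge-(A+2)R_j .$$

At each later index assigned to $Q$, the gain of $\hat F$ is at most the gain of $F^Q$. The induction hypothesis, with $A+2$ in place of $A$, applies to the functions $F^Q$ on the nonempty parts of the blocks after $k$. Hence

$$\sum_j\frac{G_j}{\ell_j}\le2A+\tau J+\frac{3m}{\tau}\Big(A+2+C(m-1,A+2)J^{1-2^{2-m}}\Big).$$

By the choice of $\tau$, and since $m\ge2$, each term is at most a constant times $J^{1-2^{1-m}}$. ∎

### 3.2. Distance from a common point.

From now on, $C_n$ denotes a constant that depends only on $n$ and may change between occurrences.

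**Theorem 3.1 (Distance Bound for Approximate Projections).** *Let $K_0\supseteq\dots\supseteq K_N$ be convex subsets of $\mathbb R^n$, $n\ge2$, that contain a point $z$. Let $\rho\ge1$, and suppose that the points $x_k\in K_k$ satisfy $\|x_{k+1}-x_k\|\le\rho\,d(x_k,K_{k+1})$ for all $k<N$. Then*

$$\|x_N-z\|\le\exp\big(C_n\rho^{2^{n-2}}\big)\|x_0-z\| .$$

**Proof.** Take $z=0$ and replace $K_k$ by $\operatorname{conv}\{0,x_k,\dots,x_N\}$. If $x_0=0$, then all $x_k=0$, so assume $x_0\ne0$.

Set $k_0:=0$ and $R_j:=2\|x_{k_j}\|_1$, and let $k_{j+1}$ be the first index after $k_j$ with $\|x_k\|_1\ge R_j$. Let $k_J$ be the last index so defined. Then $R_{j+1}\ge2R_j$ and

$$\|x_N\|\le R_J\le e^ZR_0\le2\sqrt n\,e^Z\|x_0\|,\qquad Z:=\sum_{j<J}\frac{R_{j+1}}{R_j}\ge J .$$

It suffices to prove $Z\le C_n\rho^{2^{n-2}}$ when $J\ge1$.

We choose blocks $I_j$ as follows, and define $\ell_j$ by equality in the second assumption of Lemma 3.1, with $b_k=x_k$.

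- If $R_{j+1}\le4R_j$, let $I_j:=\{k_j,\dots,k_{j+1}-1\}$. The steps leaving these points have total $\|\cdot\|_1$-length at least $\max\{R_j/2,\ \ell_j-R_j\}\ge \ell_j/3$.
- If $R_{j+1}>4R_j$, let $I_j:=\{k_{j+1}-1\}$. Then $\ell_j=R_j$, and the step leaving this point has $\|\cdot\|_1$-length at least $R_{j+1}/2-R_j\ge R_{j+1}/4$.

In both cases the length is at least $\ell_jR_{j+1}/(12R_j)$. Consequently,

$$\frac{Z}{12\sqrt n\,\rho}\le\sum_{j<J}\frac1{\ell_j}\sum_{k\in I_j}d(x_k,K_{k+1}). \tag{15}$$

Use the facet functions (9), which satisfy $F_k^P(0)\le0$ because $0\in K_k$. Assign each index with a nonzero term in (15) to a facet for which (10) holds. The first index $k\in I_j$ assigned to a facet $P$ contributes at most $\|x_k\|/\ell_j\le1$. For this index $F_{k+1}^P(x_k)\ge0$, so $F_{k+1}^P(0)\ge-R_j$.

Lemma 3.1, with $m=n-1$ and $A=1$, therefore bounds the contribution of the later indices assigned to $P$. The right side of (15) is at most

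$$2n\big(1+C(n-1,1)J^{1-2^{2-n}}\big)\le C_nZ^{1-2^{2-n}} .$$

Thus $Z^{2^{2-n}}\le C_n\rho$, as required. ∎

### 3.3. Convergence rate for successive approximation methods.

**Theorem 3.2 (Convergence Rate with a Matrix Target Set).** *There is a constant $C_n$ such that the following holds with $\Gamma:=\exp(C_n\kappa^{2^{n-3}})$. Every run with $\kappa_k\le\kappa$ for all $k$ satisfies*

$$d(x_N,S)\le\Gamma\,d(x_0,S)\qquad\text{and}\qquad L_N\le\Gamma\,d(x_0,S).$$

*If moreover $h_k\in\bar H_\kappa$ for all $k$, then*

$$\varphi(x_N)-\min\varphi\le\frac{\Gamma\,d(x_0,S)^2}{N}\qquad(N\ge1),$$

*and an infinite run converges to a point of $S$.*

**Proof.** Let $z$ be the projection of $x_0$ onto $S$. Lemma 2.1 and Theorem 3.1, with $\rho=2\sqrt\kappa$, give

$$\|x_k-z\|\le R:=\exp\big(C_n\kappa^{2^{n-3}}\big)\,d(x_0,S)\quad\text{for all }k.$$

Thus $D_N\le2R$, and the length bound follows from (12) after enlarging $C_n$.

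The rate now follows from a standard recursion. Let $h_k\in\bar H_\kappa$ and $\Delta_k:=\varphi(x_k)-\min\varphi$. Inequality (6) at $z$ gives $\Delta_1\le\kappa R^2/2$. For $k\ge1$, the same inequality at $x_k+t(z-x_k)$ gives

$$\Delta_{k+1}\le(1-t)\Delta_k+\tfrac12\kappa R^2t^2\qquad(0\le t\le1).$$

Induction with $t=2/(k+2)$ yields $\Delta_k\le2\kappa R^2/(k+2)$, and we enlarge $C_n$ once more. Convergence to a solution follows from Theorem 2.3. ∎

## 4. Sharpness of the bounds.

We construct two planar examples, and then show that each additional variable replaces the required angle by its square root. The curves in this section are written in reverse time, so the iterates will travel from $y(T)$ to $y(0)$.

A *$\gamma$-curve* in $\mathbb R^{m+1}$ is a continuous curve $y=(b,a):[0,T]\to\mathbb R^m\times\mathbb R$, together with slopes $p:[0,T]\to[-2,2]^m$, that has the following properties:

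- The function $a$ is $2m$-Lipschitz.
- The interval $[0,T)$ splits into finitely many intervals $[t',t'')$ on which $p$ is Lipschitz and each $b_i$ is affine with slope $\pm1$.
- For some $\delta>0$ and all $s<t$,

$$E(s,t):=a(t)-a(s)-\langle p(t),b(t)-b(s)\rangle\ge\min\{\gamma(t-s),\delta\}. \tag{16}$$

In terms of the normal $\nu(t):=(-p(t),1)$, we have $E(s,t)=\langle\nu(t),y(t)-y(s)\rangle$.

### 4.1. Planar examples.

Let $0<\gamma\le1/2$.

**4.1.1. A long curve.** Let $\beta(t):=d(t,2\mathbb Z)$ for $t\ge0$, and let $\chi(t)=\pm1$ be its right derivative. Define a continuous function $e$ by $e(0)=0$, with $e'=2\gamma$ on the intervals $(l-\gamma/2,l)$ for $l=1,2,\dots$, and $e'=0$ elsewhere. Then $-\gamma^2\le e(t)-\gamma^2t\le0$. Set

$$a_\gamma:=e-\tfrac12\beta^2,\qquad p_\gamma:=-\beta-\gamma\chi .$$

The curve $(\beta,a_\gamma)$ moves back and forth along a parabola and rises slightly before each turn. With $w:=\beta(t)-\beta(s)$, the quantity in (16) is

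$$E_\gamma(s,t)=e(t)-e(s)+\tfrac12w^2+\gamma\chi(t)w .$$

The last two terms together are at least $-\gamma^2/2$. Let $l:=\lfloor t\rfloor$.

- If $s\ge l$, then $\chi(t)w=t-s$, so $E_\gamma\ge\gamma(t-s)$.
- If $l-\gamma/2\le s<l$, then $\chi(t)w=(t-l)-(l-s)$ and $e(t)-e(s)\ge2\gamma(l-s)$. Again $E_\gamma\ge\gamma(t-s)$.
- If $s<l-\gamma/2$, then $e(t)-e(s)\ge\gamma^2$, so $E_\gamma\ge\gamma^2/2$.

These cases and the bounds on $e(t)-\gamma^2t$ give

$$E_\gamma(s,t)\ge\min\{\gamma(t-s),\gamma^2/2\},\qquad E_\gamma(s,t)\ge\gamma^2(t-s)-1. \tag{17}$$

Both $a_\gamma(t)$ and $a_\gamma(t)-\gamma^2t$ are $2$-Lipschitz, and the latter has absolute value at most $1$. We therefore have a $\gamma$-curve on every interval $[0,T]$. For $T=\gamma^{-2}$, it lies in $[0,1]\times[-1/2,1]$ and has diameter less than $2$.

**4.1.2. A curve that approaches the origin.** For $0\le t\le T:=1-\exp(-1/(2\gamma))$, set

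$$b:=1-t,\qquad a:=-2\gamma b\log b,\qquad p:=-2\gamma\log b-\gamma .$$

As a function of $b$, the height $a$ is concave with derivative $p-\gamma\in[-1,1]$. Hence $E(s,t)\ge\gamma(t-s)$, and this is a $\gamma$-curve. It satisfies

$$y(0)=(1,0),\qquad\|y(T)\|=\sqrt2\,e^{-1/(2\gamma)},\qquad\langle\nu(t),y(t)\rangle=\gamma b(t)\ge\gamma e^{-1/(2\gamma)}. \tag{18}$$

### 4.2. Adding a variable.

**Lemma 4.1.** *Let $0<\gamma\le1/2$, and let $(b,a)$ be a $\gamma^2$-curve in $\mathbb R^{m+1}$ with slopes $p$. For every sufficiently small $r>0$, the formulas*

$$\tilde b(t):=\big(b(t),r\beta(t/r)\big),\qquad\tilde a(t):=a(t)+ra_\gamma(t/r)-\gamma^2t,\qquad\tilde p(t):=\big(p(t),p_\gamma(t/r)\big)$$

*define a $\gamma$-curve in $\mathbb R^{m+2}$. This curve stays within $2r$ of $(b,0,a)$ and agrees with it at $t=0$. The quantity $\langle\nu(t),y(t)\rangle$ changes by at most $3r$.*

**Proof.** Everything except (16) follows directly from the bounds in §4.1.1. We have

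$$\tilde E(s,t)=E(s,t)+rE_\gamma(s/r,t/r)-\gamma^2(t-s).$$

Let $\delta$ be the constant in (16) for the given curve, and take $r\le\delta/2$.

If $\gamma^2(t-s)\le\delta$, then $E(s,t)\ge\gamma^2(t-s)$, and the first bound in (17) gives $\tilde E(s,t)\ge\min\{\gamma(t-s),r\gamma^2/2\}$. Otherwise $E(s,t)\ge\delta$, and the second bound in (17) gives $\tilde E(s,t)\ge\delta-r\ge\delta/2$. ∎

### 4.3. From curves to runs.

Convex functions with prescribed level sets are the basis of the examples in [3, 4]. Here a finite polyhedral construction is enough.

**Lemma 4.2.** *Let $y$ be a $\gamma$-curve in $\mathbb R^n$ on $[0,T]$, let $z$ satisfy $\langle\nu(t),y(t)-z\rangle>0$ for all $t$, and let $\kappa\ge512n^3/\gamma^2$. Then there exist a finite convex polyhedral function $g$ and a number $\zeta>0$ such that the following hold:*

- *$g(x)\ge\zeta\|x-z\|_1$ for all $x$, with equality at $z$ and at $y(0)$.*
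- *For $f_0=0$, some run with $h_k\in\bar H_\kappa$ goes from $x_0=y(T)$ to $x_N=y(0)$, stays in the convex hull of the curve, and has $L_N\ge T$.*

**Proof.** Choose a partition $0=t_0<\dots<t_M=T$ that contains the endpoints of the intervals in the definition of a $\gamma$-curve. Put $y_i:=y(t_i)$, $\nu_i:=\nu(t_i)$ and $w_i:=y_{i+1}-y_i$. Then

$$\|\nu_i\|\le2\sqrt n,\qquad t_{i+1}-t_i\le\|w_i\|\le2n(t_{i+1}-t_i).$$

Apply (16) with $s=t_i$ and $t\uparrow t_{i+1}$. Since $\nu$ is Lipschitz on $[t_i,t_{i+1})$, a sufficiently fine partition gives $\langle\nu_i,w_i\rangle\ge\gamma(t_{i+1}-t_i)/2$. The angle $\vartheta_i$ between $\nu_i$ and $w_i$ therefore satisfies $\cos\vartheta_i\ge\gamma/(8n^{3/2})$.

Let $\hat\nu_i$ and $\hat w_i$ be the corresponding unit vectors. The matrix $I+\hat\nu_i\hat\nu_i^T-\hat w_i\hat w_i^T$ maps $w_i$ to a positive multiple of $\nu_i$. Its extreme eigenvalues are $1\pm\sin\vartheta_i$, so its condition number is at most $4/\cos^2\vartheta_i\le\kappa/2$. After scaling, we obtain matrices $B_i$ and numbers $\mu_i>0$ with

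$$I\preceq B_i\preceq(\kappa/2)I,\qquad B_iw_i=\mu_i\nu_i .$$

Next we construct the function. Let $Y_i:=\operatorname{conv}\{z,y_0,\dots,y_i\}$. The expression $\langle\nu_i,x-y_i\rangle$ is negative at $z,y_0,\dots,y_{i-1}$. By convexity, it is at most $-c_i\|x-y_i\|$ on all of $Y_i$ for some $c_i>0$. Define

$$g_0(x):=\|x-z\|_1,\qquad g_{i+1}(x):=\max\{g_i(x),\ g_i(y_i)+\alpha_i\langle\nu_i,x-y_i\rangle\}.$$

Since $g_i$ is Lipschitz, we can take $\alpha_i>0$ so large that the new affine function is at most $g_i$ on $Y_i$ and at least $g_i$ on the segment $[y_i,y_{i+1}]$.

It follows that $g_M=g_i$ on $Y_i$ for every $i$. In particular, $g_M$ agrees on $[y_i,y_{i+1}]$ with the $i$th affine function, which it majorizes everywhere. Thus $\alpha_i\nu_i\in\partial g_M(x)$ at every point $x$ of that segment. Set $g:=\zeta g_M$, where $\zeta>0$ is so small that $\mu_i\ge\zeta\alpha_i$ for all $i$. The first assertion holds because $g_M\ge g_0$, with equality on $Y_0$.

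Finally, traverse each segment from $y_{i+1}$ to $y_i$ in $N_i:=\lceil\mu_i/(\zeta\alpha_i)\rceil$ equal steps, using the matrix

$$h:=\frac{N_i\zeta\alpha_i}{\mu_i}\,B_i .$$

The scalar factor lies in $[1,2]$, so $h\in\bar H_\kappa$. Each such step from $x$ to $x'$ satisfies $h(x-x')=\zeta\alpha_i\nu_i\in\partial g(x')$, so $x'$ solves (2). The total length is $\sum_i\|w_i\|\ge T$. ∎

### 4.4. The lower bounds.

**Theorem 4.1 (Sharpness).** *Let $n\ge2$ and $\kappa\ge2048n^3$, and put $\xi:=\big(\kappa/(512n^3)\big)^{2^{n-3}}$. Then*

$$\operatorname{Len}(n,\kappa)\ge\tfrac12\xi^2,\qquad\operatorname{Dist}(n,\kappa)\ge\tfrac12e^{\xi/2},\qquad\operatorname{Rate}(n,\kappa)\ge\tfrac1{64}e^{\xi}.$$

*Each bound is achieved with $f_0=0$ and a finite convex polyhedral function $g$ that has a unique minimizer.*

**Proof.** Let $\gamma:=(512n^3/\kappa)^{1/2}\le1/2$ and $\epsilon:=\gamma^{2^{n-2}}=1/\xi$. By $n-2$ applications of Lemma 4.1, any planar $\epsilon$-curve yields a $\gamma$-curve in $\mathbb R^n$ that is arbitrarily close to it.

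Start with the curve of §4.1.1, with parameter $\epsilon$ and $T=\epsilon^{-2}$. The resulting $\gamma$-curve can be taken to have diameter at most $2$. The point $z:=y(0)-(0,\dots,0,1)$ satisfies $\langle\nu(t),y(t)-z\rangle\ge1$ by (16). Lemma 4.2 gives a run with $L_N\ge\xi^2$ and $D_N\le2$.

Next start with the curve of §4.1.2, again with parameter $\epsilon$. By (18), the resulting $\gamma$-curve can be taken to satisfy

$$y(0)=(1,0,\dots,0),\qquad 0<\|y(T)\|\le2e^{-\xi/2},\qquad\langle\nu(t),y(t)\rangle>0 .$$

Lemma 4.2 with $z=0$ gives a run with $S=\{0\}$, $\|x_0\|\le2e^{-\xi/2}$ and $\|x_N\|=1$. This proves the second bound.

For this run, $g(x_N)=\zeta$. Continue it with $h_k=I$ for $j:=\lfloor1/(8\zeta)\rfloor$ further steps. By (6), the squared lengths of these steps sum to at most $2\zeta$, so their total length is at most $\sqrt{2\zeta j}\le1/2$. Thus $\|x_{N+j}\|\ge1/2$ and $g(x_{N+j})\ge\zeta/2$. Since $N+j\ge1/(8\zeta)$, we obtain $(N+j)\,g(x_{N+j})\ge1/16$. Dividing by $\|x_0\|^2$ gives the third bound. ∎

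Theorems 2.3, 3.2 and 4.1 together prove (4).

**Remarks.** The exponent in (5) is optimal. If (5) held with some $\theta'>\theta$ and any constant depending on $n$, then (7) would give $\operatorname{Len}(n,\kappa)=O(\kappa^{1/(2\theta')})$, contrary to Theorem 4.1. By the proof of Theorem 2.2, the exponent in Theorem 2.1 is optimal as well.

The examples choose their matrices freely within the target set. They do not show that a particular quasi-Newton update behaves this way, and we do not claim the lower bounds for the subclass of problems with $g=0$.

## 5. The augmented Lagrangian method with matrix penalties.

Consider the problem

$$\min f(w)\quad\text{subject to }Aw=c,$$

where $f$ is proper, lower semicontinuous and convex on a Euclidean space, and the linear mapping $A$ takes values in $\mathbb R^n$. Here $n\ge2$ is the number of equality constraints.

**The matrix penalty method.** Given a multiplier $\lambda_k$ and a symmetric positive definite penalty matrix $\eta_k$, let $w_{k+1}$ minimize

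$$f(w)+\langle\lambda_k,Aw-c\rangle+\tfrac12\|Aw-c\|_{\eta_k}^2,$$

and set $\lambda_{k+1}:=\lambda_k+\eta_k(Aw_{k+1}-c)$.

Diagonal matrices $\eta_k$ give each constraint its own penalty parameter, and these parameters may rise or fall at every iteration. Let

$$g(\lambda):=-\inf_w\{f(w)+\langle\lambda,Aw-c\rangle\}$$

be the negative of the dual function.

**Corollary 5.1 (Multipliers Under Matrix Penalties).** *Assume that $g$ is proper with a nonempty set $S$ of minimizers, that the minimizers $w_{k+1}$ exist, and that every $\eta_k$ has condition number at most $\kappa$. Then*

$$\sum_{k\ge0}\|\lambda_{k+1}-\lambda_k\|\le\min\Big\{(2^{14}n^5\kappa)^{2^{n-2}}\operatorname{diam}\{\lambda_k\},\ \exp\big(C_n\kappa^{2^{n-3}}\big)\,d(\lambda_0,S)\Big\}.$$

*If the least eigenvalues of the $\eta_k$ have a divergent sum, then the multipliers converge to a dual solution. For general (not necessarily diagonal) penalty matrices, neither exponent of $\kappa$ can be reduced, even when $f$ is a linear function restricted to a simplex.*

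**Proof.** We use the identification of multiplier steps with dual proximal steps due to Rockafellar [14]. The optimality condition for $w_{k+1}$ says that it minimizes $f(w)+\langle\lambda_{k+1},Aw-c\rangle$. Therefore

$$\eta_k^{-1}(\lambda_k-\lambda_{k+1})=c-Aw_{k+1}\in\partial g(\lambda_{k+1}),$$

and the multipliers form a run with $f_0=0$ and $h_k=\eta_k^{-1}$. The upper bounds and the convergence statement follow from Theorems 2.3 and 3.2.

Each function in Theorem 4.1 has the form $g(\lambda)=\max_i\{a_i+\langle v_i,\lambda\rangle\}$. This is the negative dual function for minimizing $-\sum_ia_iw_i$ over the unit simplex subject to $-\sum_iw_iv_i=0$. The subproblems are solvable by compactness. Since (2) has a unique solution, the choice $\eta_k=h_k^{-1}$ reproduces the finite runs of Theorem 4.1.

Continue these runs with $\eta_k=I$. By (6), the later multipliers stay within distance $\|y(0)-z\|=1$ of $z$, so the diameter of the first example remains at most $4$. The second example has length at least $1-\|\lambda_0\|$, with $d(\lambda_0,S)=\|\lambda_0\|\le2e^{-\xi/2}$. Hence both exponents are attained. ∎

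**Remark.** The bounds depend on the number of constraints but not on the number of primal variables. With scalar penalties, the distance from the multipliers to the dual solution set never increases [14]. With matrix penalties it can grow by a factor $\exp(\Theta(\sqrt\kappa))$ for two constraints, and by $\exp(\Theta(\kappa))$ for three.
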